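# Multi-Z Shapes Are Extremal: Sharp Bounds on the Limiting Singular Value Moments of Graph Matrices with Independent Edge Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai and Potechin described the limiting singular values of multi-Z-shaped graph matrices by mixing a Fuss–Catalan law with the input distributions, using an operation $\circ_R$. We determine how far this description extends. We work in their model, where each edge has its own independent input matrix whose entries have variance 1, finite moments and odd moments 0. We allow every fixed shape in which each component contains a row or column vertex and some component contains both.

For such a shape with $N$ minimum vertex separators, we show that the Cai–Potechin formula, with one distribution for each separator, is a lower bound on every limiting even moment. From the sixth moment on, equality holds exactly when the separators form a chain and a simple condition on their overlaps is met. We also identify exactly the edges whose input acts on the moments by $\circ_R$, and we prove a sharp upper bound. For bipartite shapes with $\pm1$ inputs, the $2k$-th moment lies between $\frac{1}{(N-1)k+1}\binom{Nk}{k}$ and $N^{\log_2 C_k}$, where $C_k$ is the Catalan number. Multi-Z shapes attain the first value and matchings attain the second.

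## 1 Introduction

A graph matrix is a random matrix whose entries are polynomials in a random input, arranged according to a small graph called its shape. These matrices underlie many sum of squares lower bounds [AMP]. For a fixed shape and $\pm1$ inputs, the expected norm is now known up to a constant factor [XFQT]. Much less is known about the rest of the spectrum.

Cai and Potechin found the limiting singular value moments of multi-Z shapes, first for $\pm1$ inputs [CP20] and then for general inputs on the spokes [CP22]. Their answer is that each spoke mixes its distribution into the spectrum through an operation $\circ_R$. Is this the first case of a general law, or is it special to these shapes?

In this paper, we show that the general law is an inequality and that multi-Z shapes are among its extremal cases. We find all of the extremal cases, and we find the opposite extreme as well.

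The closest earlier results concern Gaussian random tensor networks. Fitter, Loulidi and Nechita [FLN] and Hu and Nechita [HN] showed that the limiting moments of these networks count order-preserving maps from a poset to the lattice of non-crossing partitions, and evaluated this count in series-parallel cases. Our starting point, Theorem 3.4, is a weighted analogue for graph matrices. Its proof uses disjoint paths, as in [AMP] and [XFQT]. The components which give Gaussian factors below are the active components of [XFQT], where they determine the logarithmic factor in the norm. Our contribution is to bound the resulting sums sharply, including when they have no known evaluation. To our knowledge, these bounds are new even for the unweighted count.

### 1.1 The $\circ_R$ Operation

**Definition 1.1.** We write $\Omega_{2k}$ for the $2k$-th moment of a distribution $\Omega$. We call $\Omega$ *admissible* if all its moments are finite, its odd moments are $0$ and $\Omega_2=1$. We call it *flat* if $|x|$ takes only one nonzero value for $x\sim\Omega$. The uniform distribution on $\{-1,1\}$ is denoted $\Omega_{\pm1}$.

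In [CP22], $\Omega\circ_R\Omega'$ is the limiting singular value distribution of $DRD'$, where $D,D'$ are diagonal with entries drawn from $\Omega,\Omega'$ and $R$ is a random orthogonal matrix. Its moments are
$$(\Omega\circ_R\Omega')_{2k}=\varphi\big((ab)^k\big),$$
where $a,b$ are freely independent, $\varphi(a^j)=\Omega_{2j}$ and $\varphi(b^j)=\Omega'_{2j}$. We use this identity to regard $\circ_R$ as an operation on sequences of even moments, so Carleman's condition is not needed.

**Definition 1.2.** Let $C(k,m)=\frac1{mk+1}\binom{(m+1)k}{k}$ and $C_k=C(k,1)$. For $m\ge0$, let $\Omega_{Z(m)}$ be the distribution on $[0,\infty)$ with even moments $C(k,m)$.

### 1.2 Graph Matrices

**Definition 1.3.** A *shape* $\alpha$ is a finite simple graph with two distinguished tuples of distinct vertices, $U_\alpha$ and $V_\alpha$, which may overlap. It is *anchored* if every component meets $U_\alpha\cup V_\alpha$ and some component meets both $U_\alpha$ and $V_\alpha$. It is *bipartite* if $U_\alpha,V_\alpha$ partition its vertices and all edges go between them.

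Each edge $e$ has an input distribution $\Omega_e$ and a symmetric $n\times n$ matrix $M^e$ with zero diagonal and independent entries from $\Omega_e$ above it. These matrices are independent. For tuples $A,B$ of distinct indices, the *graph matrix* has entries
$$M_\alpha(A,B)=\sum_{\substack{\phi:V(\alpha)\to[n]\text{ injective}\\ \phi(U_\alpha)=A,\ \phi(V_\alpha)=B}}\ \prod_{e=uv\in E(\alpha)}M^e(\phi(u),\phi(v)).$$

This is the model of [CP22]. We do not treat the variant in which all edges share one input matrix.

**Definition 1.4.** A *vertex separator* is a set of vertices meeting every path from $U_\alpha$ to $V_\alpha$. Let $s$ be the minimum size of a separator, let $\mathcal L$ be the set of separators of size $s$, and let $N=|\mathcal L|$. For $S,T\in\mathcal L$, write $S\le T$ if every path from $U_\alpha$ to $T$ meets $S$. We say that an edge *lies in* $S$ if both of its ends do.

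A component of $\alpha-S$ is *active* if it meets neither $U_\alpha$ nor $V_\alpha$. Let $\Omega_S$ be the law of a product of the following independent variables: a uniform sign, a sample of $\Omega_e$ for each edge $e$ lying in $S$, and a standard Gaussian for each active component.

**Definition 1.5.** Let $\widetilde M_\alpha=n^{-(|V(\alpha)|-s)/2}M_\alpha$ and
$$\beta_k(\alpha)=\lim_{n\to\infty}n^{-s}\,\mathbb E\operatorname{tr}\big((\widetilde M_\alpha\widetilde M_\alpha^T)^k\big).$$

We show in Section 3 that this limit exists for anchored shapes with admissible inputs. Whenever the $\beta_k(\alpha)$ are the even moments of a unique distribution $\Omega_\alpha$ on $[0,\infty)$, the empirical distribution of the $n!/(n-s)!$ largest singular values of $\widetilde M_\alpha$ converges to $\Omega_\alpha$ in probability.

**Example 1.6.** The $m$-layer Z-shape has $U_\alpha=(u_1,\dots,u_m)$, $V_\alpha=(v_1,\dots,v_m)$, edges $u_iv_i$, and spokes $u_{i+1}v_i$. Its minimum separators are $S_j=\{v_1,\dots,v_j,u_{j+1},\dots,u_m\}$ for $0\le j\le m$. They form a chain. For $0<j<m$, the only edge in $S_j$ is the $j$-th spoke.

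### 1.3 Main Results

**Theorem 1.7 (Lower bound).** *Let $\alpha$ be an anchored shape with admissible inputs and minimum separators $S_1,\dots,S_N$. For all $k\ge1$,*
$$\beta_k(\alpha)\ \ge\ \big(\Omega_{Z(N-1)}\circ_R\Omega_{S_1}\circ_R\cdots\circ_R\Omega_{S_N}\big)_{2k}.\tag{1}$$
*Equality always holds for $k\le2$. For any given $k\ge3$, it holds if and only if*

1. *$\mathcal L$ is a chain, and*
2. *no two minimum separators share an active component, and every edge lying in two of them has a flat input.*

By Example 1.6, the equality case contains the multi-Z moment formula of [CP22]. A single edge can act by $\circ_R$ even when (1) is strict, and the next theorem says exactly when it does.

**Theorem 1.8 (Changing one input).** *Let $\alpha$ be an anchored shape with admissible inputs, and let $e$ be an edge with input $\Omega_{\pm1}$. Let $\alpha^\Omega$ be obtained by giving $e$ an admissible input $\Omega\ne\Omega_{\pm1}$. Then, as sequences of moments:*

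1. *$\beta(\alpha^\Omega)=\beta(\alpha)$ if and only if $e$ lies in no minimum separator.*
2. *$\beta(\alpha^\Omega)=\beta(\alpha)\circ_R\Omega$ if and only if $e$ lies in exactly one minimum separator $S$, and $\Omega_S=\Omega_{\pm1}$ in $\alpha$.*

*When either identity fails, it fails at $k=2$.*

**Theorem 1.9 (Upper bound).** *Let $\alpha$ be an anchored shape with admissible inputs. For $k\ge2$ and $p_k=\log_2C_k$,*
$$\beta_k(\alpha)\le\Big(\sum_{S\in\mathcal L}(\Omega_S)_{2k}^{1/p_k}\Big)^{p_k}.$$
*If $k\ge3$ and every $\Omega_S$ is $\Omega_{\pm1}$, equality holds if and only if $\mathcal L$ is a Boolean lattice, as it is for a perfect matching between $U_\alpha$ and $V_\alpha$.*

**Example 1.10.** Take $\pm1$ inputs.

1. In the 3-layer Z-shape, replace the spoke $u_3v_2$ by $u_3v_1$. Now $N=5$ and each slanted edge lies in two minimum separators, so neither acts by $\circ_R$. Theorem 3.4 gives $\beta_3=38$, while our bounds are $35$ and $5^{\log_25}\approx41.97$.
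2. Join two paths $u_1w_1v_1$ and $u_2w_2v_2$ by the edge $w_1w_2$, with $U_\alpha=(u_1,u_2)$ and $V_\alpha=(v_1,v_2)$. This edge acts by $\circ_R$, although $\mathcal L$ is not a chain.

**Corollary 1.11.** *Let $\alpha$ be an anchored shape with admissible inputs, and let $E_N=\sqrt{N^N/(N-1)^{N-1}}$, with $E_1=1$.*

1. *For each $\epsilon>0$, we have $\|\widetilde M_\alpha\|\ge E_N-\epsilon$ with probability tending to 1.*
2. *Suppose every $\Omega_S$ is $\Omega_{\pm1}$, as happens for bipartite shapes with $\pm1$ inputs. Then $\Omega_\alpha$ exists and the top of its support lies in $[E_N,N]$. It equals $E_N$ if and only if $\mathcal L$ is a chain, and it equals $N$ if $\mathcal L$ is Boolean.*

**Corollary 1.12.** *Let $P$ be a nonempty finite poset with $N$ order ideals, and let $k\ge3$. The number of order-preserving maps from $P$ to the non-crossing partitions of $[k]$ lies between $C(k,N-1)$ and $N^{p_k}$. The lower bound is attained exactly by chains and the upper bound exactly by antichains.*

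Through the formula of [HN], Corollary 1.12 bounds the constant term in the integer-order Rényi entropies of a random tensor network with equal bond dimensions, using only its number of minimum cuts.

## 2 Preliminaries

### 2.1 Non-crossing Partitions

For a permutation $\sigma$ of $[k]$, let $|\sigma|$ be $k$ minus its number of cycles. Then $d(\sigma,\tau)=|\sigma^{-1}\tau|$ is a metric. We identify a partition in $NC(k)$ with the permutation having its blocks as increasing cycles. The least element is $0_k=\mathrm{id}$ and the greatest is $1_k=\gamma=(1\,2\cdots k)$.

Place $2k$ *steps* $\bar1,1,\bar2,2,\dots,\bar k,k$ around a circle, and let $\mathsf m(\sigma)$ be the pairing $\{\{i,\overline{\sigma(i)}\}:i\in[k]\}$. Joins and meets of partitions of the steps are taken among all partitions. Thus the block sizes of $\mathsf m(\sigma)\vee\mathsf m(\tau)$ are twice the cycle lengths of $\sigma^{-1}\tau$.

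We use the following standard facts (see [Bi] and [NS, Lectures 9 and 23]).

- $NC(k)$ consists of the permutations on geodesics from $\mathrm{id}$ to $\gamma$. In it, $\sigma\le\tau$ if and only if $|\sigma|+d(\sigma,\tau)=|\tau|$.
- $NC(k)$ is a lattice whose meet is common refinement. The Kreweras complement $K(\sigma)=\sigma^{-1}\gamma$ is an anti-automorphism.
- The number of $\sigma\in NC(k)$ with $|\sigma|=r$ is $\frac1k\binom kr\binom k{r+1}$.
- The non-crossing pairings of the steps are exactly the $\mathsf m(\sigma)$ with $\sigma\in NC(k)$.

**Lemma 2.1.** *For $\lambda,\rho\in NC(k)$, let $\Theta(\lambda,\rho)=(\mathsf m(0_k)\vee\mathsf m(\rho))\wedge(\mathsf m(\lambda)\vee\mathsf m(1_k))$.*

1. *$\Theta(\lambda,\rho)\wedge\Theta(\lambda',\rho')=\Theta(\lambda\vee\lambda',\rho\wedge\rho')$.*
2. *All blocks of $\Theta(\lambda,\rho)$ have even size if and only if $\lambda\le\rho$. In this case, $\Theta(\lambda,\rho)=\mathsf m(\lambda)\vee\mathsf m(\rho)$.*

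*Proof.* The first partition in the definition groups the pairs $\{\bar i,i\}$ according to $\rho$. The second groups the pairs $\{i,\overline{i+1}\}$ according to $K(\lambda)$. This proves the first statement and shows that $\Theta=\Theta(\lambda,\rho)$ is non-crossing. It also shows that, for $\sigma\in NC(k)$, the pairing $\mathsf m(\sigma)$ refines $\Theta$ exactly when $\lambda\le\sigma\le\rho$. So if $\lambda\le\rho$, the blocks are even and $\mathsf m(\lambda)\vee\mathsf m(\rho)$ refines $\Theta$.

Now suppose that the blocks are even. Pair cyclically consecutive elements of each block in the two possible ways. This gives non-crossing pairings $\mathsf m(\sigma),\mathsf m(\sigma')$ whose join is $\Theta$. Hence $\sigma,\sigma'\in[\lambda,\rho]$, so $\lambda\le\rho$. Moreover,
$$2d(\sigma,\sigma')\le d(\sigma,\lambda)+d(\lambda,\sigma')+d(\sigma,\rho)+d(\rho,\sigma')=2d(\lambda,\rho).$$
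Thus $\Theta$ has at least as many blocks as $\mathsf m(\lambda)\vee\mathsf m(\rho)$, and the two are equal. ∎

**Definition 2.2.** A *factorization* is a tuple $(g_1,\dots,g_N)$ of permutations with $g_1\cdots g_N=\gamma$ and $\sum_j|g_j|=k-1$. For $J\subseteq[N]$, let $g_J$ be the product of the $g_j$ with $j\in J$, in increasing order of $j$.

Factorizations correspond to multichains $0_k=\tau_0\le\dots\le\tau_N=1_k$ through $g_j=\tau_{j-1}^{-1}\tau_j$.

**Lemma 2.3.** *For a factorization, every $g_J$ is in $NC(k)$, and*
$$g_{J\cup J'}=g_J\vee g_{J'},\qquad g_{J\cap J'}=g_J\wedge g_{J'}.$$
*If $j\notin J$, then $g_J^{-1}g_{J\cup\{j\}}$ is conjugate to $g_j$.*

*Proof.* The conjugacy is immediate. It implies that adding the indices one at a time, in any order, gives a path of length $k-1$ from $\mathrm{id}$ to $\gamma$. This path is a geodesic, so $J\mapsto g_J$ is an order-preserving map into $NC(k)$.

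Draw a spanning tree of color $j$ on each cycle of $g_j$. The permutation $g_J$ preserves the components of the subgraph with colors in $J$, and $g_j\le g_J$ for $j\in J$. So these components are its cycles, which gives the formula for joins. The whole multigraph is connected and has $k-1$ edges, so it is a tree. Two points are therefore in the same cycle of $g_J$ exactly when all colors on the path between them are in $J$. This gives the formula for meets. ∎

### 2.2 Results from Free Probability Theory

For a sequence $a=(a_j)_{j\ge1}$ with $a_1=1$ and for $\lambda\le\rho$, let $a[\lambda,\rho]=\prod_c a_{|c|}$, where $c$ runs over the cycles of $\lambda^{-1}\rho$ and $|c|$ is the number of points in $c$. An admissible distribution $\Omega$ stands for the sequence $(\Omega_{2j})_j$. In particular, $\Omega_{\pm1}$ stands for $\zeta=(1,1,\dots)$.

**Theorem 2.4** ([NS, Lectures 10, 14, 17 and 18]; [Ed] for the last identity). *These sequences form an abelian group under an operation $\star$ satisfying*
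$$(a^1\star\cdots\star a^N)_k=\sum_{0_k=\tau_0\le\dots\le\tau_N=1_k}\ \prod_{j=1}^Na^j[\tau_{j-1},\tau_j].$$
*Moreover, $a\circ_Rb=a\star b\star\zeta^{-1}$ and $(\zeta^{\star(m+1)})_k=C(k,m)$.*

It follows that the right side of (1) is $(\Omega_{S_1}\star\cdots\star\Omega_{S_N})_k$.

**Lemma 2.5.** *If $\Omega$ is admissible and $\lambda\le\tau\le\rho$, then $\Omega[\lambda,\rho]\ge\Omega[\lambda,\tau]\,\Omega[\tau,\rho]$. Equality holds if $\Omega$ is flat. If $\Omega$ is not flat, then $\Omega_{2k}>\Omega_4\Omega_{2k-2}$ for $k\ge3$.*

*Proof.* Chebyshev's correlation inequality for the probability measure $x^2\,d\Omega(x)$ gives $\Omega_{2(i+j+1)}\ge\Omega_{2(i+1)}\Omega_{2(j+1)}$. For $i,j\ge1$, equality holds exactly when $\Omega$ is flat.

Let $g=\lambda^{-1}\tau$ and $h=\tau^{-1}\rho$. By Lemma 2.3, both refine $gh$. For each cycle $c$ of $gh$, the triangle inequality gives $|c|-1\le\sum(|c'|-1)$, summed over the cycles $c'$ of $g$ and of $h$ inside $c$. Since $|gh|=|g|+|h|$, these are all equalities. Now apply the first paragraph within each $c$. ∎

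## 3 Moments for General Shapes

In this section, we express $\beta_k(\alpha)$ as a weighted count. From now on, $\alpha$ is anchored and its inputs are admissible.

### 3.1 Labelings and Vertex Separators

By Menger's theorem, we can fix $s$ disjoint paths from $U_\alpha$ to $V_\alpha$, each meeting $U_\alpha$ only at its start and $V_\alpha$ only at its end. We call them the *main paths*; they may have length 0. After their vertices are deleted, no component meets both $U_\alpha$ and $V_\alpha$. A component meeting neither is a *pocket*. Let $W$ be the set of vertices outside the pockets.

**Definition 3.1.** A *link* $f$ is one of the following.

- An edge with both ends in $W$. Here $W_f$ is its set of ends and $\Omega_f$ is its input.
- A pocket. Here $W_f$ is its nonempty set of neighbors in $W$ and $\Omega_f$ is the standard Gaussian.

Let $\mathcal X$ consist of the edges of the main paths and two symbols $\bot,\top$. We give each $v\in W$ an *entrance* $v^-$ and an *exit* $v^+$ in $\mathcal X$. On a main path, these are the edges before and after $v$, with $\bot$ before the first vertex and $\top$ after the last. Off the main paths, both are $\bot$ if the component of $v$ meets $U_\alpha$, and both are $\top$ if it meets $V_\alpha$.

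**Definition 3.2.** Let $\preceq$ be the preorder on $\mathcal X$ generated by $\bot\preceq x\preceq\top$ and by $u^-\preceq v^+$ whenever $u=v$ or $u,v\in W_f$ for some link $f$. A *$k$-labeling* is an order-preserving map $\sigma:\mathcal X\to NC(k)$ with $\sigma(\bot)=0_k$ and $\sigma(\top)=1_k$. Its *weight* is
$$\mathrm{wt}(\sigma)=\prod_f\Omega_f[\lambda_f,\rho_f],\qquad\text{where }\lambda_f=\bigvee_{v\in W_f}\sigma(v^-),\quad\rho_f=\bigwedge_{v\in W_f}\sigma(v^+).$$

We write $NC(2)=\{0<1\}$. The next lemma is a vertex version of the description of minimum cuts in [PQ].

**Lemma 3.3.** *There is a bijection $S\mapsto\sigma_S$ from $\mathcal L$ to the 2-labelings such that $S=\{v\in W:\sigma_S(v^-)=0,\ \sigma_S(v^+)=1\}$. Let $L_x=\{S:\sigma_S(x)=1\}$. Then:*

1. *$x\preceq y$ if and only if $L_x\subseteq L_y$.*
2. *$S\le T$ if and only if $\sigma_S\ge\sigma_T$ pointwise, and $\{S:S\le T\}=\bigcap_{v\in T}L_{v^+}$.*
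3. *$(\Omega_S)_{2j}=\prod_{f:W_f\subseteq S}(\Omega_f)_{2j}$.*
4. *If $W_f$ is contained in no minimum separator, then $\lambda_f=\rho_f$ in every $k$-labeling.*

*Proof.* In a 2-labeling, each main path has exactly one vertex with entrance 0 and exit 1. Let $S$ be the set of these vertices. Every other vertex of $W$ is *left* (both values are 0) or *right* (both are 1), and no link has vertices of both kinds. A path from $U_\alpha$ to $V_\alpha$ avoiding $S$ would pass from a left vertex to a right vertex through a link. So $S\in\mathcal L$.

Conversely, $S\in\mathcal L$ consists of one vertex from each main path. Label the path edges before it by 0 and those after it by 1. In $\alpha-S$, left vertices are connected to $U_\alpha$ and right vertices to $V_\alpha$. So no link has both, which means that this is a 2-labeling.

For 1, if $x\not\preceq y$, the indicator of $\{z:x\preceq z\}$ is a 2-labeling which is 1 at $x$ and 0 at $y$. The other direction is clear.

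For 2, $S\le T$ says that no vertex of $T$ is left for $S$. Equivalently, $\sigma_S(v^+)=1$ for all $v\in T$, that is, $S$ comes no later than $T$ on each main path.

For 3, the active components of $\alpha-S$ are exactly the pockets whose neighbors all lie in $S$.

For 4, consider the up-set generated by the exits of $W_f$. If it contained no entrance of $W_f$, its indicator would be a 2-labeling whose separator contains $W_f$. So $u^+\preceq v^-$ for some $u,v\in W_f$, which gives $\rho_f\le\lambda_f$. ∎

### 3.2 Proof of the Formula

**Theorem 3.4.** *We have $\beta_k(\alpha)=\sum_\sigma\mathrm{wt}(\sigma)$, summed over all $k$-labelings. Moreover, $n^{-s}\operatorname{tr}((\widetilde M_\alpha\widetilde M_\alpha^T)^k)$ has variance $O(1/n)$.*

*Proof.* Expand
$$\operatorname{tr}\big((M_\alpha M_\alpha^T)^k\big)=\sum_{A_1,B_1,\dots,A_k,B_k}\ \prod_{i=1}^kM_\alpha(A_i,B_i)M_\alpha(A_i,B_{i-1}),$$
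with subscripts modulo $k$. Assign the two displayed factors to the steps $i$ and $\bar i$. A *term* is then a family of injections $\phi_t$, one for each step $t$, with $\phi_i=\phi_{\bar i}$ on $U_\alpha$ and $\phi_i=\phi_{\overline{i+1}}$ on $V_\alpha$. Its expectation is positive if every input entry occurs an even number of times, and is zero otherwise. We call terms of the first kind *even*.

*Step 1: counting indices.* Consider an even term. The images of a main path $v_0\cdots v_\ell$ form a closed walk of length $2k\ell$. Give the images of $v_{j-1}v_j$ color $j$. The walk uses at most $k\ell$ distinct colored edges, so it visits at most $k\ell+1$ indices.

List the other vertices so that those in $U_\alpha\cup V_\alpha$ come first and each later vertex $v$ has a neighbor $w$ which is listed earlier or is on a main path. Suppose that $\phi_t(v)$ is an index not used by any preceding vertex. Then $\phi_{t'}(v)=\phi_t(v)$ for some $t'\ne t$. For $v\in U_\alpha\cup V_\alpha$, this is part of the definition of a term. Otherwise, it holds because the entry on $wv$ must repeat, and then also $\phi_{t'}(w)=\phi_t(w)$. Thus $v$ adds at most $k$ indices, and the term uses at most
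$$D=k(|V(\alpha)|-s)+s$$
indices in all. Call it *dominant* if it uses exactly $D$. Since we divide the trace by $n^D$, the limit is the sum of the expectations over the equality patterns of dominant terms.

*Step 2: different vertices use different indices.* In a dominant term, different main paths use disjoint sets of indices. For a vertex off these paths, all of its indices are new and each occurs exactly twice. The walk of a main path traces a tree and crosses each of its edges once in each direction.

An edge of color $j$ changes the walk's position in $\{0,\dots,\ell\}$ by the transposition $(j-1\ \ j)$. Between two visits to the same index, the walk reduces to nothing by canceling backtracks, so these transpositions multiply to the identity. Hence different vertices of one main path also use disjoint sets of indices.

A dominant pattern is therefore described by the partitions $\theta_v$ of the steps according to the value of $\phi_t(v)$. Every block of $\theta_u\wedge\theta_v$ is even when $uv$ is an edge, and the expectation is
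$$\prod_{e=uv}\ \prod_{b\in\theta_u\wedge\theta_v}(\Omega_e)_{|b|}.$$

*Step 3: the main paths.* Each tree edge is crossed forward in an unbarred step and backward in a barred step. So $\theta_{v_{j-1}}\wedge\theta_{v_j}=\mathsf m(\sigma_j)$ for some permutation $\sigma_j$. Put $\sigma_0=\mathrm{id}$ and $\sigma_{\ell+1}=\gamma$. Since $\mathsf m(\sigma_j)\vee\mathsf m(\sigma_{j+1})$ refines $\theta_{v_j}$, counting blocks gives
$$k\ell+1\le\sum_{j=0}^{\ell}\big(k-d(\sigma_j,\sigma_{j+1})\big)\le k(\ell+1)-(k-1)=k\ell+1.$$
Thus $\sigma_0\le\dots\le\sigma_{\ell+1}$ in $NC(k)$ and, by Lemma 2.1, $\theta_{v_j}=\Theta(\sigma_j,\sigma_{j+1})$. Set $\sigma(v_{j-1}v_j)=\sigma_j$, $\sigma(\bot)=0_k$ and $\sigma(\top)=1_k$.

*Step 4: the links.* Off the main paths, each $\theta_v$ is a pairing, and evenness makes it constant on each component. It is $\mathsf m(0_k)$ if the component meets $U_\alpha$ and $\mathsf m(1_k)$ if it meets $V_\alpha$. So $\theta_v=\Theta(\sigma(v^-),\sigma(v^+))$ for every $v\in W$, and Lemma 2.1 gives
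$$\bigwedge_{v\in W_f}\theta_v=\Theta(\lambda_f,\rho_f).$$

If $f$ is an edge, evenness says that $\lambda_f\le\rho_f$, and $f$ contributes $\Omega_f[\lambda_f,\rho_f]$. If $f$ is a pocket, its pairing can be any pairing refining $\Theta(\lambda_f,\rho_f)$, and all edges touching the pocket contribute 1. Such pairings exist exactly when $\lambda_f\le\rho_f$. Their number is then $\prod_b(|b|-1)!!=\Omega_f[\lambda_f,\rho_f]$.

Hence $\sigma$ is a labeling. Conversely, a labeling and a choice of pocket pairings define, by these formulas, an even pattern with $D$ indices from which they can be recovered. This proves the formula.

*Step 5: the variance.* Two terms have covariance zero unless their product is even. In that case, repeat Step 1 for both terms together. Each main path uses at most $2k\ell+2$ indices, with equality only if its two walks are disjoint. Each other vertex adds at most $2k$ indices, with equality only if all its indices are new and occur exactly twice.

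If the total is $2D$, induction along the list shows that the two occurrences $t,t'$ always belong to the same term. The two terms then use disjoint indices and are independent. So only $O(n^{2D-1})$ pairs contribute, each by a bounded amount. ∎

**Proposition 3.5.** *Let $r=n!/(n-s)!$. The $2k$-th moment of the empirical distribution of the $r$ largest singular values of $\widetilde M_\alpha$ tends to $\beta_k(\alpha)$ in probability.*

*Proof.* Fix $S\in\mathcal L$. Define $M'$ like $M_\alpha$, but require injectivity only on each of $U_\alpha$, $V_\alpha$ and $S$. Then $M'$ factors through the image of $S$, so its rank is at most $r$.

Two maps which agree on $U_\alpha\cup V_\alpha$ and send each edge to the same unordered pair are equal, because $\alpha$ is anchored. So $\mathbb E\|M_\alpha-M'\|_F^2$ is at most the number of non-injective maps, which is $O(n^{|V(\alpha)|-1})$. The singular values $x_1\ge x_2\ge\cdots$ of $\widetilde M_\alpha$ therefore satisfy $\mathbb E\sum_{i>r}x_i^2=O(n^{s-1})$. Since $\mathbb E\sum_ix_i^{4k-2}=O(n^s)$, Cauchy–Schwarz gives $\mathbb E\sum_{i>r}x_i^{2k}=o(n^s)$. Now apply Theorem 3.4. ∎

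The convergence statement after Definition 1.5 follows by the method of moments.

## 4 The Lower Bound

In this section, we prove Theorem 1.7. Number the separators so that $S_i\le S_j$ implies $i\le j$, and identify $S_j$ with $j$. By Theorems 2.4 and 3.4, we need to show that
$$\sum_\sigma\mathrm{wt}(\sigma)\ \ge\sum_{0_k=\tau_0\le\dots\le\tau_N=1_k}\ \prod_{j=1}^N\Omega_{S_j}[\tau_{j-1},\tau_j].\tag{2}$$

### 4.1 An Injection from Multichains to Labelings

Given a multichain with factorization $(g_1,\dots,g_N)$, define
$$\sigma_g(x)=g_{L_x}.$$
This is a labeling by Lemmas 2.3 and 3.3(1).

*The map is injective.* By Lemma 3.3(2), every down-set $J$ of $\mathcal L$ is a union of intersections of sets $L_x$. So, by Lemma 2.3, $\sigma_g$ determines $g_J$. Each initial segment $[j]$ is a down-set, and $g_{[j]}=\tau_j$.

*The map does not decrease weights.* For a link $f$, let $J=\bigcup_{v\in W_f}L_{v^-}$ and $J'=\bigcap_{v\in W_f}L_{v^+}$. Then $J\subseteq J'$, and
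$$\lambda_f=g_J,\qquad\rho_f=g_{J'},\qquad J'\setminus J=\{j:W_f\subseteq S_j\}.$$
Add the elements of $J'\setminus J$ to $J$ one at a time. Lemma 2.5 and the conjugacy in Lemma 2.3 give
$$\Omega_f[\lambda_f,\rho_f]\ge\prod_{j:\,W_f\subseteq S_j}\Omega_f[\tau_{j-1},\tau_j].\tag{3}$$
Multiplying over $f$ and using Lemma 3.3(3) gives $\mathrm{wt}(\sigma_g)\ge\prod_j\Omega_{S_j}[\tau_{j-1},\tau_j]$. This proves (2).

### 4.2 The Equality Case

For $k=1$, both sides of (2) are 1. For $k=2$, both sides equal
$$\beta_2(\alpha)=\sum_{S\in\mathcal L}(\Omega_S)_4.\tag{4}$$
Now let $k\ge3$. Put $h=(1\,2)$ and $h'=h^{-1}\gamma$. Then $(h,h')$ is a factorization, $h'$ is a $(k-1)$-cycle, and $h'h\ne\gamma$ because $h$ does not commute with $\gamma$.

*Case when $\mathcal L$ is not a chain.* Take incomparable $S_i,S_j$ with $i<j$. Let $\psi(J)$ be $0_k$, $h'$, $h$ or $1_k$ according as $J\cap\{i,j\}$ is $\emptyset$, $\{i\}$, $\{j\}$ or $\{i,j\}$. By Lemma 2.3, $\psi$ turns unions and intersections into joins and meets. In particular, $x\mapsto\psi(L_x)$ is a labeling.

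Suppose that this labeling equals some $\sigma_g$. Then $g_J=\psi(J)$ for all down-sets $J$. The initial segments give $g_i=h'$ and $g_l=\mathrm{id}$ for $l\ne i,j$. The down-set $\{S:S\le S_j\}$ then gives $g_j=h$. So $h'h=\gamma$, a contradiction. The injection thus misses a labeling. Since all weights are positive, (2) is strict.

*Case when $\mathcal L$ is a chain.* By Lemma 3.3(2), the sets $L_x$ are initial segments and all $N+1$ initial segments occur. By Lemma 3.3(1), there are then as many labelings as multichains, so the injection is a bijection.

Condition 2 of the theorem says that every link contained in two separators is flat, since the Gaussian is not flat. Under this condition, (3) is always an equality. Otherwise, some link $f$ which is not flat has $W_f\subseteq S_i\cap S_j$ with $i<j$. Take $g_i=h$, $g_j=h'$ and all other factors equal to $\mathrm{id}$. Then (3) reads $(\Omega_f)_{2k}\ge(\Omega_f)_4(\Omega_f)_{2k-2}$, which is strict by Lemma 2.5. ∎

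## 5 Edges Whose Input Acts by $\circ_R$

In this section, we prove Theorem 1.8. We have $\Omega_4>1$, and (4) gives
$$\beta_2(\alpha^\Omega)-\beta_2(\alpha)=(\Omega_4-1)\sum_{S\in\mathcal L:\ e\subseteq S}(\Omega_S)_4,$$
where $\Omega_S$ is computed in $\alpha$. Each summand is at least 1, with equality only for $\Omega_{\pm1}$. Applying $\circ_R\,\Omega$ adds exactly $\Omega_4-1$ to the fourth moment. So both conditions are necessary, already at $k=2$.

If $e$ lies in no minimum separator, then either it is not a link or Lemma 3.3(4) applies. In both cases its input affects no weight. This proves the first statement.

Now suppose that $e=uv$ lies only in $S$ and that $\Omega_S=\Omega_{\pm1}$. Let $\mathcal X_0$ be the down-set generated by $u^-,v^-$, and let $\mathcal X_1$ be the up-set generated by $u^+,v^+$. They are disjoint, since $\sigma_S$ is 0 on the first and 1 on the second. The indicators of $\mathcal X_1$ and of $\mathcal X\setminus\mathcal X_0$ are both 2-labelings whose separators contain $e$. By uniqueness, $\mathcal X=\mathcal X_0\sqcup\mathcal X_1$.

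A labeling is therefore a pair of order-preserving maps on $\mathcal X_0$ and $\mathcal X_1$, with the required values at $\bot$ and $\top$, subject only to $\lambda_e\le\rho_e$.

The links in $S$ other than $e$ contribute 1. Every remaining link $f$ has a vertex which is left or right for $S$. Suppose it has a left vertex $w$. Then $w^+\in\mathcal X_0$, so all entrances of $W_f$ are in $\mathcal X_0$. Any exit in $\mathcal X_1$ lies above $w^+$ and can be omitted from the meet defining $\rho_f$. So the contribution of $f$ depends only on the map on $\mathcal X_0$. The case of a right vertex is symmetric. Hence
$$\beta_k(\alpha^\Omega)=\sum_{\lambda\le\rho}F(\lambda)\,\Omega[\lambda,\rho]\,G(\rho),$$
where $F(\lambda)$ is the total weight of the maps on $\mathcal X_0$ with $\lambda_e=\lambda$, and $G(\rho)$ is that of the maps on $\mathcal X_1$ with $\rho_e=\rho$.

The maps counted by $F(\lambda)$ take values in $[0_k,\lambda]\cong\prod_{c\in\lambda}NC(|c|)$. Joins, meets and weights all factor over this product. So $F(\lambda)=a[0_k,\lambda]$, where $a_j$ is the value of $F$ at $1_j\in NC(j)$. The map $\tau\mapsto\rho^{-1}\tau$ is a lattice isomorphism from $[\rho,1_k]$ to $[0_k,K(\rho)]$ which preserves the quotients $\tau^{-1}\tau'$. The same argument therefore gives $G(\rho)=b[\rho,1_k]$ for a sequence $b$.

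Neither $a$ nor $b$ depends on $\Omega$, and $a_1=b_1=1$. By Theorem 2.4,
$$\beta(\alpha^\Omega)=a\star\Omega\star b=(a\star\zeta\star b)\star\Omega\star\zeta^{-1}=\beta(\alpha)\circ_R\Omega.\qquad∎$$

## 6 The Upper Bound

In this section, we prove Theorem 1.9 by splitting $\mathcal L$ in two and inducting. The scheme of an induction closed by a two-variable inequality follows work on additive energies by Kane and Tao [KT] and by de Dios Pont, Greenfeld, Ivanisvili and Madrid [DGIM]. Here it requires a trace inequality and an inequality for Narayana polynomials.

### 6.1 A Trace Inequality for Non-crossing Pairings

Let $X_\omega$ be finitely many real matrices of the same size. Put $A=\sum X_\omega X_\omega^T$ and $B=\sum X_\omega^TX_\omega$. For $\pi\in NC(k)$, let
$$Z_\pi=\sum\operatorname{tr}\big(X_{\omega_1}X_{\omega_{\bar2}}^TX_{\omega_2}\cdots X_{\omega_k}X_{\omega_{\bar1}}^T\big),$$
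summed over all $(\omega_t)$ which are constant on the pairs of $\mathsf m(\pi)$. Buchholz [Bu] bounded such sums by $\max(\operatorname{tr}A^k,\operatorname{tr}B^k)$. We need to keep track of both traces. The first step below is a weighted contraction property of the kind studied in [HJX].

**Lemma 6.1.** *For $k\ge2$, we have $|Z_\pi|\le(\operatorname{tr}A^k)^{|\pi|/(k-1)}(\operatorname{tr}B^k)^{1-|\pi|/(k-1)}$.*

*Proof.* By restricting to the ranges of $A$ and $B$, we may assume that both are invertible. Let $\Phi(Y)=\sum X_\omega YX_\omega^T$ and $\Psi(Y)=\sum X_\omega^TYX_\omega$. All norms are Schatten norms, with $1/0=\infty$.

*Step 1.* We claim that for $a,b\in[0,\frac12]$,
$$\|A^{a-1/2}\Phi(Y)A^{b-1/2}\|_{1/(a+b)}\le\|B^aYB^b\|_{1/(a+b)}.\tag{5}$$
Equivalently, $T_{a,b}(Y)=A^{a-1/2}\Phi(B^{-a}YB^{-b})A^{b-1/2}$ is a contraction for this norm. We work with complex $Y$. The block columns $P=(X_\omega^TA^{-1/2})_\omega$ and $Q=(X_\omega B^{-1/2})_\omega$ are isometries. This settles the four corners of the square:

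- $T_{0,0}(Y)=P^T(I\otimes Y)P$ contracts the operator norm.
- $T_{1/2,1/2}(Y)$ is a partial trace of $QYQ^T$, so it contracts the trace norm.
- $T_{1/2,0}(Y)$ is the block row $(X_\omega B^{-1/2}Y)_\omega$, which has 2-norm $\|Y\|_2$, multiplied by $P$. Taking adjoints handles $T_{0,1/2}$.

Adding imaginary parts to $a$ and $b$ only multiplies the input and output by unitaries. So Stein's interpolation theorem for Schatten classes shows that the set of $(a,b)$ in the square satisfying (5) is convex. This proves (5). By symmetry, it also holds with $A,\Phi$ exchanged with $B,\Psi$.

*Step 2.* Recursively, an *$A$-word* is a possibly empty product of matrices $\Phi(Y)$ with each $Y$ a $B$-word. A *$B$-word* is a possibly empty product of matrices $\Psi(Y)$ with each $Y$ an $A$-word. The *cost* of a word has a factor $(\operatorname{tr}A^k)^{1/(k-1)}$ for each symbol $\Phi$ and a factor $(\operatorname{tr}B^k)^{1/(k-1)}$ for each symbol $\Psi$.

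We claim that if $Y$ is an $A$-word with $j\le k-1$ symbols, and $a,b\le\frac12$ are real with $a+b=\frac j{k-1}$, then
$$\|A^aYA^b\|_{(k-1)/j}\le\mathrm{cost}(Y),\tag{6}$$
and likewise for $B$-words. We induct on $j$. The case $j=0$ is trivial.

Suppose that $Y=Y_1Y_2$, where the factors have $j_1,j_2\ge1$ symbols. Put $c=\frac{j_1}{k-1}-a=b-\frac{j_2}{k-1}$, so that $|c|\le\frac12$. Apply Hölder's inequality to $(A^aY_1A^c)(A^{-c}Y_2A^b)$ and use induction.

Suppose instead that $Y=\Phi(Y')$. Choose $a',b'\in[0,\frac12]$ with sum $\frac{j-1}{k-1}$ so that $c=a+\frac12-a'$ and $c'=b+\frac12-b'$ are nonnegative. If $a,b\ge0$, we can take $a'=b'$. If $a<0$, we can take $a'=0$, since $a\ge-\frac12$ and $\frac{j-1}{k-1}<b$. The case $b<0$ is symmetric. Now $c+c'=\frac k{k-1}$, so Hölder's inequality and (5) give
$$\|A^aYA^b\|_{(k-1)/j}\le\|A^c\|_{k/c}\,\|B^{a'}Y'B^{b'}\|_{(k-1)/(j-1)}\,\|A^{c'}\|_{k/c'}\le(\operatorname{tr}A^k)^{1/(k-1)}\mathrm{cost}(Y').$$
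This proves (6).

*Step 3.* Some pair of $\mathsf m(\pi)$ consists of cyclically adjacent steps. Summing over this pair gives $Z_\pi=\operatorname{tr}(AY)$ for an $A$-word $Y$, or $Z_\pi=\operatorname{tr}(BY)$ for a $B$-word $Y$, with $k-1$ symbols. By (6) with $a=b=\frac12$, we get $|Z_\pi|\le\mathrm{cost}(Y)$.

Draw the pairs as chords. They cut the disc into $k-|\pi|$ regions touching row indices, one for each cycle of $\pi$, and $|\pi|+1$ regions touching column indices, one for each cycle of $K(\pi)$. The chosen chord borders one region of each kind. Every other chord corresponds to the region on its side away from the chosen chord, and gives a symbol $\Phi$ exactly when that region touches column indices. So $Y$ has $|\pi|$ symbols $\Phi$, as needed. ∎

### 6.2 An Inequality for Narayana Polynomials

**Lemma 6.2.** *Let $k\ge3$ and $p=p_k$. For $x,y>0$,*
$$\sum_{\pi\in NC(k)}x^{|\pi|/(k-1)}y^{1-|\pi|/(k-1)}\le(x^{1/p}+y^{1/p})^p,$$
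*with equality only when $x=y$.*

*Proof.* Let $q=p/(k-1)$. Since $2^{k-1}<C_k<4^{k-1}$, we have $1<q<2$. By homogeneity and symmetry, we may take $x=1/y=e^{(k-1)t}$ with $t\ge0$. The two sides become
$$F(t)=\sum_{r=0}^{k-1}c_re^{(2r-k+1)t},\qquad G(t)=(2\cosh(t/q))^p,$$
where $c_r=\frac1k\binom kr\binom k{r+1}$. The ratio $F/G$ is 1 at $t=0$ and tends to 1 as $t\to\infty$.

Let $\mathcal Df=f''-2k\coth(t)f'+(k^2-1)f$. We have
$$2\sinh(t)\,\mathcal De^{mt}=((k-m)^2-1)e^{(m+1)t}-((k+m)^2-1)e^{(m-1)t}.$$
Together with $(k-r)(k-r-1)c_r=(r+1)(r+2)c_{r+1}$, this gives $\mathcal DF=0$.

Write $z=t/q$. Then $G'/G=(k-1)\tanh z$, and for $t>0$,
$$\frac{\mathcal DG}{G'}=k(\coth z+\tanh z)+\Big(1+\frac1q\Big)(\coth z-\tanh z)-2k\coth qz=\frac2{\sinh2z}\Big(1+\frac1q-k\,\frac{\sinh((2-q)z)}{\sinh qz}\Big).$$
The last quotient decreases strictly to 0, since $0<2-q<q$ and $u\coth u$ is increasing. So there is a $t_0\ge0$ such that $\mathcal DG$ is negative on $(0,t_0)$ and positive on $(t_0,\infty)$.

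Let $w=(F'G-FG')/\sinh^{2k}t$. Then $w'=-F\,\mathcal DG/\sinh^{2k}t$, and $w=O(e^{-2t})$ as $t\to\infty$. Thus $w$ increases strictly on $(0,t_0)$ and then decreases strictly to 0. It follows that, for some $t_1\ge0$, the ratio $F/G$ decreases strictly on $(0,t_1)$ and increases strictly afterwards. As it is 1 at both ends, $F<G$ on $(0,\infty)$. ∎

### 6.3 Proof of Theorem 1.9

The case $k=2$ is (4). Let $k\ge3$ and $p=p_k$. We induct on $N$.

*Base case $N=1$.* Every $L_x$ is $\emptyset$ or $\mathcal L$, so there is only one labeling. By Lemma 3.3, its weight is $(\Omega_S)_{2k}$.

*General case.* If $N\ge2$, some main path edge $e=uv$ has $\emptyset\ne L_e\ne\mathcal L$. Fix any such edge. Form $\alpha'$ by deleting $e$ and adding $u,v$ to $V_\alpha$, where not already present. Form $\alpha''$ in the same way using $U_\alpha$.

A set is a separator of $\alpha'$ exactly when it separates $U_\alpha$ from $V_\alpha\cup\{u,v\}$ in $\alpha$. Such a set has size at least $s$. A set $S\in\mathcal L$ has this property exactly when neither $u$ nor $v$ is left, that is, when $S\in L_e$. So $\alpha'$ is anchored and its set of minimum separators is $L_e$.

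For $S\in L_e$, the edge $e$ does not lie in $S$, and its ends outside $S$ are in a component of $\alpha-S$ meeting $V_\alpha$. If deleting $e$ splits this component, both pieces meet $V_{\alpha'}$. Hence $\Omega_S$ is the same in $\alpha'$ as in $\alpha$. Symmetrically, the minimum separators of $\alpha''$ are $\mathcal L\setminus L_e$, with the same distributions $\Omega_S$.

Write $M_\alpha=\sum_\omega M^e(\omega)X_\omega$, grouping the injections $\phi$ by the ordered pair $\omega=(\phi(u),\phi(v))$. In the notation of Lemma 6.1,
$$A=M_{\alpha'}M_{\alpha'}^T,\qquad B=M_{\alpha''}^TM_{\alpha''}.$$
The expansion of $\mathbb EZ_\pi$ has only nonnegative terms. It includes every dominant term of $\alpha$ with $\sigma(e)=\pi$. It gives these terms their original values, because each entry of $M^e$ occurring in them occurs exactly twice. Therefore
$$\beta_k(\alpha)\le\liminf_{n\to\infty}n^{-D}\sum_{\pi\in NC(k)}\mathbb EZ_\pi.$$

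All three shapes have the same $D$. Applying Lemma 6.1, Hölder's inequality for the expectation, and Lemma 6.2, we obtain
$$\beta_k(\alpha)\le\sum_{\pi}\beta_k(\alpha')^{\frac{|\pi|}{k-1}}\beta_k(\alpha'')^{1-\frac{|\pi|}{k-1}}\le\big(\beta_k(\alpha')^{1/p}+\beta_k(\alpha'')^{1/p}\big)^p.\tag{7}$$
The inductive hypothesis now gives the bound.

*Equality.* Suppose that every $\Omega_S$ is $\Omega_{\pm1}$ and $\beta_k(\alpha)=N^p$. For every choice of $e$ above, the inductive bounds and (7) must be equalities. So $\beta_k(\alpha')=|L_e|^p$ and $\beta_k(\alpha'')=(N-|L_e|)^p$, and these are equal by Lemma 6.2.

Thus all sets $L_x$ other than $\emptyset$ and $\mathcal L$ have size $N/2$, so distinct ones are incomparable. If there are $m$ of them, Lemma 3.3(1) identifies the $j$-labelings with $NC(j)^m$ for every $j$. Taking $j=2$ shows that $\mathcal L$ is Boolean.

Conversely, suppose that $\mathcal L$ is Boolean. The 2-labelings are closed under pointwise maxima and minima, so each map $S\mapsto1-\sigma_S(x)$ is a lattice homomorphism. It is therefore constant or a coordinate function. Again all nontrivial $L_x$ have size $N/2$, and so $N=2^m$. All weights are 1 by Lemma 3.3(3) and (4), so $\beta_k(\alpha)=C_k^m=N^p$. ∎

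## 7 Applications

*Proof of Corollary 1.11.* All moments $(\Omega_S)_{2j}$ are at least 1, so (2) gives $\beta_k\ge C(k,N-1)$. By Stirling's formula, $C(k,N-1)^{1/2k}\to E_N$. By Theorem 3.4,
$$\|\widetilde M_\alpha\|^{2k-2}\ge\frac{\operatorname{tr}((\widetilde M_\alpha\widetilde M_\alpha^T)^k)}{\operatorname{tr}(\widetilde M_\alpha\widetilde M_\alpha^T)}\longrightarrow\beta_k$$
in probability. Taking $k$ large proves the first statement.

Now let every $\Omega_S$ be $\Omega_{\pm1}$. Then $\beta_k\le N^{p_k}\le N^{2k}$. So $\Omega_\alpha$ exists and has compact support, with top $E=\lim\beta_k^{1/2k}\in[E_N,N]$. The values for chains and Boolean lattices follow from the equality cases. It remains to show that $E>E_N$ when $\mathcal L$ is not a chain.

All weights are 1, so $\beta_k$ counts labelings. We claim that, with $\beta_0=1$,
$$\beta_k\ge\sum_{k_1+\dots+k_N=k-1}\beta_{k_1}\cdots\beta_{k_N}.\tag{8}$$
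Number the separators as in Section 4. Cut $\{2,\dots,k\}$ into consecutive, possibly empty intervals $I_N,\dots,I_1$, in this order, with $|I_j|=k_j$. Choose a labeling on each nonempty interval. For $x\in\mathcal X$, place their partitions side by side, and merge the point 1 with the block of $\min I_j$ for each nonempty $I_j$ with $j\in L_x$. The result is a $k$-labeling $\sigma$.

To invert this construction, let $F_a=\{x:a\text{ and }1\text{ share a block of }\sigma(x)\}$ and $Y_j=\{x:j\in L_x\}$. If $a\in I_j$, then $F_a\subseteq Y_j$, with equality at $a=\min I_j$. Also $Y_l\not\subseteq Y_j$ for $l<j$, by Lemma 3.3(2). So the first point of an interval identifies its index $j$, and the next interval begins at the first later point $a$ with $F_a\not\subseteq Y_j$. Restricting $\sigma$ to the intervals recovers their labelings. This proves (8).

For $k=3$, the right side of (8) is $N^2+\binom N2=C(3,N-1)$. By Theorem 1.7, the integer $\beta_3$ exceeds it. So $H=\sum_{k\ge0}\beta_kz^k$ satisfies $H\ge1+z^3+zH^N$ for $0<z<E^{-2}$, and
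$$z\le\max_{y>0}\frac{y-(1+z^3)}{y^N}=E_N^{-2}(1+z^3)^{1-N}.$$
Letting $z\to E^{-2}$ gives $E>E_N$. ∎

*Proof of Corollary 1.12.* Take the bipartite shape with row vertices $u_x$ and column vertices $v_x$ for $x\in P$, an edge $u_yv_x$ whenever $x\le y$, and $\pm1$ inputs. Use the edges $u_xv_x$ as the main paths. The $k$-labelings are then the order-preserving maps $P\to NC(k)$, each with weight 1, and $\mathcal L$ is the lattice of order ideals of $P$. This lattice is a chain exactly when $P$ is a chain, and it is Boolean exactly when $P$ is an antichain. Now apply Theorems 1.7 and 1.9. ∎

## References

[AMP] K. Ahn, D. Medarametla and A. Potechin. Graph matrices: norm bounds and applications. arXiv:1604.03423.

[Bi] P. Biane. Some properties of crossings and partitions. *Discrete Math.* 175 (1997).

[Bu] A. Buchholz. Operator Khintchine inequality in non-commutative probability. *Math. Ann.* 319 (2001).

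[CP20] W. Cai and A. Potechin. The spectrum of the singular values of Z-shaped graph matrices. arXiv:2006.14144.

[CP22] W. Cai and A. Potechin. On mixing distributions via random orthogonal matrices and the spectrum of the singular values of multi-Z shaped graph matrices. arXiv:2206.02224.

[DGIM] J. de Dios Pont, R. Greenfeld, P. Ivanisvili and J. Madrid. Additive energies on discrete cubes. *Discrete Analysis* (2023).

[Ed] P. H. Edelman. Chain enumeration and non-crossing partitions. *Discrete Math.* 31 (1980).

[FLN] K. Fitter, F. Loulidi and I. Nechita. A max-flow approach to random tensor networks. arXiv:2407.02559.

[HJX] U. Haagerup, M. Junge and Q. Xu. A reduction method for noncommutative $L_p$-spaces and applications. *Trans. Amer. Math. Soc.* 362 (2010).

[HN] M. Hu and I. Nechita. Canonical partial ordering from min-cuts and quantum entanglement in random tensor networks. arXiv:2506.23894.

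[KT] D. Kane and T. Tao. A bound on partitioning clusters. *Electron. J. Combin.* 24 (2017).

[NS] A. Nica and R. Speicher. *Lectures on the Combinatorics of Free Probability.* Cambridge University Press, 2006.

[PQ] J.-C. Picard and M. Queyranne. On the structure of all minimum cuts in a network and applications. *Math. Programming Study* 13 (1980).

[XFQT] H. Xu, S. Fu, Y. Qiao and D. Tao. Sharp norms from finite structure: graph matrices and structured chaoses. arXiv:2609.14266.
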